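# Exact Versus Mean-Field Likelihood in Hidden Potts Segmentation of Faint Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden Potts models are routinely fitted to images that were not drawn from them, often with a mean-field E-step. We determine what the exact likelihood does on such images and what the approximation loses. We consider a deterministic $n\times n$ image with $K$ macroscopic classes, boundaries of length $O(n)$, and contrast $\delta$, in Gaussian noise of known variance. We assume $(\ln n)^{13}/n\le\delta\le n^{-1/4}(\ln n)^{-4}$. The interaction and the class means are estimated. For $K\le4$, the maximum likelihood interaction converges to the critical value from above, and its correlation length is $n^{-1/3}\delta^{-4/3}$ up to logarithmic factors. The resulting segmentation is consistent over the whole range, which reaches the information limit $1/n$ up to logarithmic factors. For every $K$, the global maximizers of the mean-field objective avoid the critical value. They segment consistently when $\delta\gg\sqrt{\ln n/n}$, and are asymptotically no better than a constant labeling when $\delta\ll\sqrt{\ln n/n}$.**

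***Index Terms*—Empirical Bayes, hidden Markov random fields (HMRFs), image segmentation, phase transition, variational expectation maximization (VEM).**

## I. Introduction

Hidden Markov random fields are a standard tool for labeling noisy images. The usual prior is the Potts model, whose interaction $\beta$ sets the amount of smoothing. In unsupervised work, $\beta$ is estimated from the image by some approximation of the EM algorithm. Forbes and Fort [1] proposed Monte Carlo VEM (MCVEM), which keeps the mean-field E-step of [2] and [3] and simulates the partition function. They proved that it has the same limit set as VEM. On their test images it was close to a fully simulated EM. On a two-color logo, the two algorithms returned $\beta=0.93$ and $0.91$, just above the critical value $0.88$. Their convergence theory leaves two questions open. Which $\beta$ does the likelihood select when the image is not a Potts sample, and does that value segment well? How much accuracy is lost through the mean-field step?

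Earlier work addresses neighboring questions. Maximum likelihood is consistent when the hidden field follows the model [4]. Mean-field estimators can be inconsistent in state space models [5] and unstable in topic models [6]. The effect of phase transitions on parameter selection in imaging has been studied by simulation and by approximations from statistical physics [7], [8], and [9] argues that inferred models tend to lie near critical points. Contraction theory for empirical Bayes posteriors [10] concerns posteriors that concentrate near the truth, which the posterior studied here does not do. On the probabilistic side, the closest work is [11], on the critical Ising model in a weak random field, with no image and no estimation. We know of no earlier theorem locating the maximum likelihood interaction for faint deterministic images.

We answer both questions for an $n\times n$ image with $K$ macroscopic classes and boundaries of length $O(n)$. The noise variance is known, and the contrast $\delta$ lies between $1/n$ and $n^{-1/4}$ with logarithmic margins. For $K\le4$, the likelihood tunes the prior to a precise near-critical scale, and the resulting segmentation is consistent throughout this range (Section III). For every $K$, the global maximizers of the mean-field objective have the contrast threshold $\sqrt{\ln n/n}$ (Section IV). Thus, for $K\le4$, the mean-field step multiplies the required signal energy by $n$, up to logarithmic factors. This loss occurs even when the partition function is computed exactly.

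The proofs use the crossing estimates of [12] and the near-critical theory of [13]. We also borrow the combination of tests and likelihood lower bounds used in Bayesian asymptotics [10], a concentration argument of Talagrand [14], and a nearest-neighbor moment bound of the kind used in [15]. The assumptions and theorems are stated in Appendix I and proved in Appendices II–IV.

## II. Markov Model-Based Segmentation of a Deterministic Image

Let $S=\{1,\dots,n\}^2$, with the first-order neighborhood system, and let $N=n^2$. The true labels $z^*\in\{1,\dots,K\}^S$ are deterministic. Given distinct constants $a_1,\dots,a_K$, we observe
$$Y_i=s_i+w_i,\qquad s_i=\delta\,a_{z_i^*},$$
where the $w_i$ are independent standard Gaussian variables. We call $A=N\delta^2$ the signal energy. We write $h=s-\bar s$ for the image minus its average.

The fitted model has the Potts prior with free boundary,
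$$\nu_\beta(z)=W(\beta)^{-1}\exp\Big(\beta\sum_{i\sim j}1\{z_i=z_j\}\Big),$$
whose critical value is $\beta_c=\ln(1+\sqrt K)$. Given $Z$, the observations are independent Gaussian variables with variance one and means $X_i=\mu_{Z_i}$. The parameter is
$$\psi=(\beta,\mu)\in\Psi=[0,n]\times[-1,1]^K.$$
We write $p_Y(\cdot\,;\psi)$ for the likelihood and $\pi_\psi$ for the posterior of $Z$.

Exact EM seeks a maximizer of $p_Y(Y;\psi)$. VEM and MCVEM seek a maximizer of
$$F(q,\psi)=\ln p_Y(Y;\psi)-\mathrm{KL}(q\|\pi_\psi),\tag{1}$$
where $q$ ranges over a family $\mathcal Q$ of factorized distributions. For the mean-field family, a maximizer satisfies
$$q_i(k)\propto\exp\Big(\mu_kY_i-\mu_k^2/2+\beta\sum_{j\sim i}q_j(k)\Big).\tag{2}$$

Any distribution $q$ gives a restored image $\hat x(q)=E_qX$. It also gives a segmentation, which assigns to each pixel its most probable label, with ties going to the smallest label. For $q=\pi_\psi$ this is the maximizer of the posterior marginals (MPM). We write $\mathrm{err}(q)$ for the proportion of misclassified pixels, minimized over permutations of the labels.

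The laws of $Y$ for two different label images have Kullback–Leibler divergence $O(A)$. Hence no method is uniformly consistent when $n\delta$ stays bounded.

## III. Maximum Likelihood and the Critical Point

For $\beta>\beta_c$, let $m(\beta)$ be the spontaneous magnetization. Let $\xi(\beta)$ be the characteristic length of [13, Def. 1.2]. For $K\le4$, it is comparable to the correlation length, is nonincreasing, and diverges as $\beta\downarrow\beta_c$.

Theorem 1 states that, for $K\le4$ and under A1–A3, the maximum likelihood estimate satisfies $\hat\beta>\beta_c$ and
$$\xi(\hat\beta)\approx\xi_n:=n^{-1/3}\delta^{-4/3},\qquad \mathrm{err}(\pi_{\hat\psi})\lesssim(n\delta)^{-2/3},$$
up to logarithmic factors. For $K=2$, [16] turns this into $\hat\beta-\beta_c\approx n^{1/3}\delta^{4/3}$, in the same sense.

The following heuristic explains the scale. To reproduce the image, the prior must place a different ordered phase in each class. The interfaces cost about $n/\xi$ in log-likelihood. Within each phase, the model predicts fluctuations that are absent from the data, and these cost about $N\delta^4\xi^2$. The two costs balance at $\xi=\xi_n$.

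The main difficulty is that $m(\hat\beta)\to0$. A posterior draw agrees with the true image on only about a fraction $1/K$ of the pixels, and the marginals favor the correct label by a margin of order $m(\hat\beta)$. We control the marginals to a precision finer than this margin through the overlap of two independent copies of the field.

## IV. Contrast Threshold of Variational EM Algorithms

A factorized distribution pays a price in (1) for each edge that it cuts. This price is of order one per edge unless $\beta$ is very small or very large. The variational objective therefore forces $\beta\le n^{-c}$ or $\beta\ge c\ln n$. In the first case there is almost no smoothing. In the second, a macroscopic interface costs at least $cn\ln n$, which the data repay only if $A$ has at least this order.

Theorem 2 makes this precise for every $K$, under A1–A4. The restoration also fails for structured families that treat blocks of side $n^{1-\alpha}$ exactly, for any fixed $\alpha\in(0,1)$.

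The negative statement is not confined to global maximizers. It covers every solution of (2) whose objective is at least that of the pure noise model. It therefore applies to each MCVEM limit point with this property, whatever the simulation sizes.

## V. Discussion and Future Work

For faint images with at most four classes, maximum likelihood is a sound way to choose the smoothing, although the prior is misspecified. It succeeds by moving to the region where long-range dependence matters most, and a factorized E-step excludes that region. The fitted probabilities should not be read as confidence levels: they are nearly uniform even though almost every pixel is classified correctly.

Our results are asymptotic, and the logarithmic factors have not been optimized. The experiments of [1] have contrast of order one and lie outside our range. We have assumed that $K$ and the noise variance are known, whereas [1] also estimates class variances. Theorem 1 concerns global maximizers and says nothing about the cost of finding them. Whether the Simulated Field algorithm of [3] reaches the near-critical scale is a natural next question.

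## Appendix I. Main Theorems

### A. Model Assumptions

The constants $K$, $a_k$, $c_0$, $C_0$ are fixed, and $n\to\infty$. Let $\partial$ be the set of pixels having a neighbor with a different true label.

**A1:** Each true label occupies at least $c_0N$ pixels.

**A2:** For $1\le\ell\le n$, the set $\partial$ can be covered by $C_0n/\ell$ squares of side $\ell$.

**A3:** $(\ln n)^{13}/n\le\delta\le n^{-1/4}(\ln n)^{-4}$.

A1 and A2 hold for digitizations of a fixed partition into $K$ classes of positive area, bounded by finitely many rectifiable curves. Under A1, $\|h\|^2\asymp A$.

### B. Variational Approximations

**A4:** $\mathcal Q$ consists of all distributions that factorize over the cells of a deterministic partition of $S$. At least $n^{1+\alpha}$ edges join different cells, where $\alpha>0$ is fixed.

The mean-field family corresponds to the partition into single pixels.

### C. Statements

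Below, $c$ and $C$ are positive constants that depend only on the fixed quantities and may change from line to line.

*Theorem 1:* Let $K\in\{2,3,4\}$ and assume A1–A3. Put $\epsilon_n=(n\delta)^{-2/3}(\ln n)^8$, which tends to zero. With probability tending to one, every maximizer $\hat\psi$ of $p_Y(Y;\cdot)$ on $\Psi$ has the following properties.

i) $\hat\beta>\beta_c$ and $c\,\xi_n(\ln n)^{-4}\le\xi(\hat\beta)\le C\xi_n(\ln n)^2$. In particular, $\hat\beta\to\beta_c$.

ii) $\mathrm{err}(\pi_{\hat\psi})\le C\epsilon_n$ and $\|\hat x(\pi_{\hat\psi})-s\|^2\le C\epsilon_nA$.

iii) For some permutation $\tau$, and with $m=m(\hat\beta)$,
$$\frac1N\sum_{i,k}\Big(\pi_{\hat\psi}(Z_i=k)-\frac{1-m}K-m\,1\{k=\tau(z_i^*)\}\Big)^2\le Cm^2\epsilon_n.$$

*Theorem 2:* Let $K\ge2$ and assume A1–A4. With probability tending to one, every maximizer $(q,\psi)$ of $F$ on $\mathcal Q\times\Psi$ has the following properties.

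i) Either $\beta\le n^{-c}$ or $\beta\ge c\ln n$.

ii) If $n\delta^2/\ln n\to0$, then $\langle\hat x(q),h\rangle=o(A)$, and hence $\|\hat x(q)-s\|^2\ge(1-o(1))\|h\|^2$. For the mean-field family, moreover,
$$\mathrm{err}(q)\ge1-\max_k\frac{|\{i:z_i^*=k\}|}N-o(1).$$

iii) If $n\delta^2/\ln n\to\infty$, then $\mathrm{err}(q)\to0$.

Part ii) holds more generally for every pair with $F(q,\psi)\ge\ln p_Y(Y;0,0)-A$. For its statement about $\mathrm{err}(q)$, the pair must also solve (2).

## Appendix II. Preliminary Estimates

### A. Gaussian Estimates

Let $p^*$ be the true density of $Y$, and let $E_\beta$ denote expectation under the prior. Put $e(x)=\exp(\langle x,w\rangle-\|x\|^2/2)$. For a set $E$ of labelings, define
$$G_\psi(E)=E_\beta[e(X-s);E].$$
The total mass is $G_\psi=p_Y(Y;\psi)/p^*(Y)$, and $\pi_\psi(E)=G_\psi(E)/G_\psi$.

A prime denotes an independent copy of the field. The noise average of $e(X-s)e(X'-s)$ is $e^R$, where $R=\langle X-s,X'-s\rangle$.

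Fix a level $\Lambda\ge(\ln n)^2$. We call $E$ *negligible* if $G_\psi(E)\le Ce^{-4\Lambda}$ with probability at least $1-Ce^{-\Lambda}$.

*Lemma 1:* Fix $\psi$.

a) If $\nu_\beta(E)\le Ce^{-5\Lambda}$, then $E$ is negligible.

b) If $\Pi$ is an orthogonal projection of rank $D$, then $\{\|\Pi(X-s)\|^2\ge30(\Lambda+\sqrt{\Lambda D})\}$ is negligible.

c) Let $x\ge1$. If $\nu_\beta(E)\ge e^{-x}$ and $E_\beta^{\otimes2}[e^{2R};E\times E]\le e^x$, then $G_\psi\ge e^{-16x}$ with probability at least $1-e^{-x}$.

*Proof:* Part a) is Markov's inequality.

For b), the set $H=\{\|\Pi w\|^2\le D+2\sqrt{D\Lambda}+2\Lambda\}$ has probability at least $1-e^{-\Lambda}$ [17]. The noise average of $G_\psi(E)1_H$ is $E_\beta[P(w+X-s\in H);E]$. Put $b=\|\Pi(X-s)\|^2$ and $t=\min(1,\sqrt{\Lambda/D})$. Then
$$E_w\,e^{-t\|\Pi(w+X-s)\|^2}=(1+2t)^{-D/2}e^{-tb/(1+2t)}\le e^{-tD+t^2D-tb/3}.$$
On the set in question, this gives $P(w+X-s\in H)\le e^{5\Lambda-tb/3}\le e^{-5\Lambda}$. Markov's inequality concludes.

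For c), we follow [14]. Let $J(w)=E_\beta[e(X-s)\mid E]$. The function $g=\ln J$ is convex. We have $EJ=1$ and $EJ^2\le e^{3x/2}$, so the Paley–Zygmund inequality gives $P(J\ge1/2)\ge e^{-3x/2}/4$.

The quantity $\|\nabla g\|^2$ is the mean of $R$ under $\pi_\psi(\cdot|E)^{\otimes2}$. Jensen's inequality therefore gives $E[J^2e^{\|\nabla g\|^2}]\le e^{3x}$. It follows that $\{J\ge1/2,\ \|\nabla g\|^2\le10x\}$ has probability at least $e^{-4x}$.

By Gaussian concentration, $w$ lies within distance $\sqrt{20x}$ of this set with probability at least $1-e^{-x}$. Convexity then gives $g(w)\ge-\ln2-\sqrt{200}\,x\ge-15x$. Finally, $G_\psi\ge\nu_\beta(E)J$. ∎

*Uniformity in $\psi$.* We apply these estimates on a grid of mesh $n^{-10}$ in $\Psi$. The grid has polynomial size, so they hold simultaneously with probability tending to one. On the event $\sum_i|Y_i|\le2N$, rounding $\psi$ changes every complete log-likelihood by $O(n^{-8})$. The same bound then holds for $F$, for $\ln G_\psi$, and for posterior probabilities. It therefore suffices to treat grid points.

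### B. Random-Cluster Estimates

We generate $Z$ from the random-cluster model with edge parameter $1-e^{-\beta}$, coloring the clusters independently and uniformly. We use the FKG inequality, the domain Markov property, and comparison of boundary conditions [18]. Given all other edges, an edge is open with probability at most $\beta$ and closed with probability at most $Ke^{-\beta}$. Fix a large constant $\beta_1$.

Let $Q_r(x)$ be the box of radius $r$ and center $x$; we omit the center when it is clear. A circuit in an annulus is understood to surround its hole. An annulus is *blocked* if no open path crosses it. Set $\xi=\infty$ for $\beta\le\beta_c$.

For $K\le4$ and $\beta\le\beta_1$, we use the following results of [12] and [13, Thms. 1.3, 1.4, 1.11, 2.1 and Secs. 2.2, 2.4].

**R1:** Let $r\le\xi$ and $k\in\{1,3\}$. Under any boundary condition on $Q_{(k+2)r}$, the annulus $Q_{(k+1)r}\setminus Q_{kr}$ is blocked with probability at least $c$. If $\beta>\beta_c$, it contains an open circuit with probability at least $c$.

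**R2:** Let $\beta>\beta_c$ and $r\le\xi$. Changing the boundary condition on $Q_{3r}$ changes the probability of an event in $Q_{2r}$ by at most a constant factor.

**R3:** Let $\beta>\beta_c$ and $r\ge1$. With wired boundary, the center of $Q_r$ is connected to the boundary with probability at most $Cm(1+\xi/r)^{1/2}$. In particular, $m\ge c\xi^{-1/2}$.

**R4:** Let $\beta>\beta_c$ and $r\ge\xi$. Under any boundary condition on $Q_{2r}$, a dual-open path runs from the center to distance $r$ with probability at most $Cr^Ce^{-cr/\xi}$.

R3 combines stability and quasi-multiplicativity of the one-arm probability with the fact that $m$ is comparable to this probability at scale $\xi$. It also uses the critical lower bound $c(r/r')^{1/2}$ for one arm between scales $r$ and $r'$. That bound follows, by FKG and duality, from the lower bound $cr/r'$ for one primal and one dual arm.

Fix all labels outside $Q_\ell(i)$. The edges inside are then dominated by the wired model, and a cluster not connected to the fixed labels has a uniform color. Hence, for a function $\zeta$ of a label, with average $\bar\zeta$ and oscillation $\operatorname{osc}\zeta$, R3 gives
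$$\big|E_\beta[\zeta(Z_i)\mid Z\text{ outside }Q_\ell(i)]\big|\le|\bar\zeta|+Cm\Big(1+\frac\xi{\ell+1}\Big)^{1/2}\operatorname{osc}\zeta.\tag{3}$$

### C. Coarse Graining

For $r=o(n)$, tile $S$ by the *blocks* $B=Q_r(x)\cap S$, with $x\in(2r+1)\mathbb Z^2$. Let $\Pi_r$ be the operation of averaging on each block. A block is *inner* if $Q_{5r}(x)\subset S$. The blocks that are not inner or lie within distance $Cr$ of $\partial$ contain $O(nr)$ pixels, by A2. Split the blocks periodically into 25 *groups*, so that the boxes $Q_{5r}(x)$ are disjoint within each group.

We use three regimes, where $C_1$ is large enough that $\rho\le n^{-20}$ in each.

- **(N)** $K\le4$, $\beta_c<\beta\le\beta_1$, $r\ge C_1\xi\ln n$, and $\rho=n^{-20}$.
- **(L)** $\beta\ge\beta_1$, $r\ge C_1\ln n$, and $\rho=e^{-c\beta r}$.
- **(H)** $\beta\le1/\beta_1$, $r\ge C_1\ln n$, and $\rho=e^{-cr}$.

In (N) and (L), an inner block is *good* if $Q_{3r}\setminus Q_{2r}$ contains a monochromatic circuit. Its *color* is that of the outermost such circuit. In (H), an inner block is good if this annulus is blocked, and it then has color $0$. Other inner blocks are *bad*.

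Let $P_\kappa$ be the law on a block of the infinite-volume phase of color $\kappa$, where $0$ denotes the disordered phase. For $\kappa\ge1$,
$$P_\kappa(Z_i=k)=\frac{1-m}K+m\,1\{k=\kappa\}.$$
The mean intensity in this phase is $u_\kappa=\bar\mu+m(\mu_\kappa-\bar\mu)$.

*Lemma 2:* In each regime the following hold.

a) For each group $j$, there is a $\sigma$-field $\mathcal F_j$ that determines its good blocks and their colors. Given $\mathcal F_j$, the blocks of the group are independent. A good block of color $\kappa$ has conditional law within $\rho$ of $P_\kappa$ in total variation. In (N) and (L), $\mathcal F_j$ uses no label inside the boxes $Q_{2r}$ of the group.

b) The probability of at least $y$ bad blocks is at most $25\rho^{y/50}$. In (N) and (L), the same holds for inner blocks whose annulus has no open circuit.

c) In (N) and (L), adjacent good blocks have the same color. If at most $\eta n/r$ blocks are bad, all but a fraction $C\eta$ of the inner blocks are good and of one color.

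*Proof:* Consider (N) and (L). Reveal all labels on and outside the outermost circuits of the good blocks of the group. For the other blocks, leave only $Q_{2r}\cap S$ unrevealed. The revealed labels determine these domains. The Markov property then gives independent Potts fields in the domains, with monochromatic boundary for good blocks.

For a good block, couple the wired model in its domain above the infinite-volume model, exploring from the outside. The two can be made equal inside the outermost open circuit of the smaller configuration in $Q_{2r}\setminus Q_r$. If this circuit is connected to infinity, the labels can be made equal too. Failure requires a dual path crossing that annulus or surrounding $Q_r$. This has probability at most $\rho$, by R4 in (N) and by path counting in (L).

In (H), reveal instead the clusters of all sites outside the interiors of the boxes $Q_{3r}$, with their colors. The remaining domains carry independent free fields. The same coupling applies with primal and dual exchanged. This proves a).

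Given the edges outside $Q_{5r}$, the required circuit or blocking fails with probability at most $\rho$. One group contains at least $y/25$ of any $y$ failures. A union bound gives $25(N\rho)^{y/25}$, which proves b).

For adjacent blocks, the interiors of the circuits overlap and neither contains the other. The circuits therefore meet. Consequently, all rows and columns of inner blocks that contain no bad block have one common color. This proves c). ∎

### D. Near the Critical Point

*Lemma 3:* In regime (N), suppose $\Delta^2r^2\ln n\to0$. Let $\zeta_i,\zeta_i'$ be functions of a label, with averages $O(\Delta)$ and oscillations $O(\Delta/m)$. For a pixel $i$ in group $j$, put $b_i=E_\beta[\zeta_i(Z_i)|\mathcal F_j]$, and define $b_i'$ likewise from $Z'$. Then $|b_i|\le C\Delta$. Moreover, if $\sum_i|b_ib_i'|\le x$ on a set $E$ of pairs of labelings, then
$$E_\beta^{\otimes2}\Big[\exp\sum_i\zeta_i(Z_i)\zeta_i'(Z_i');E\Big]\le\exp\big(25x+CN\Delta^4r^2(\ln n)^2\big).$$

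*Proof:* The first claim is (3) with $\ell=r$.

Condition on $\mathcal F_j$ in both copies. For a block $B$ of the group, let $T_B=\sum_{i\in B}\zeta_i(Z_i)\zeta_i'(Z_i')$. Take $k\ge2$ points $i_1,\dots,i_k\in B$. Let $d_p$ be the sup-norm distance from $i_p$ to the nearest other point of the list, and put $v(d)=3r/(1+d)$. Then $v(d_p)\ge1$.

Around each point with $d_p\ge2$, take the box of radius $\lfloor(d_p-2)/2\rfloor$. These boxes are disjoint and nonadjacent, lie in $Q_{2r}$, and contain no other listed point. Condition outside them and apply (3). For the remaining points, use $|\zeta_i|\le C\Delta\sqrt\xi$. Doing this in both copies gives
$$|ET_B^k|\le(C\Delta^2)^k\sum_{i_1,\dots,i_k}\prod_pv(d_p).$$

Join each index to a nearest other index, breaking ties by a fixed order on pairs. The resulting graph is a forest, and each edge is used by at most two indices. The product is therefore at most the product of $v^2$ over the edges of the forest.

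There are at most $C^kk!$ forests. Summing over positions costs $Cr^2$ for each root, and $\sum_{\|t\|_\infty\le2r}v(\|t\|_\infty)^2\le Cr^2\ln n$ for each edge. Thus
$$|ET_B^k|\le k!\,\sigma^k,\qquad\sigma=C\Delta^2r^2\ln n\to0.$$
It follows that $Ee^{25T_B}\le\exp(25ET_B+C\sigma^2)$, where $ET_B=\sum_{i\in B}b_ib_i'$.

Now apply Hölder's inequality over the 25 groups. For group $j$, replace $E$ by the larger event that the sum of $b_ib_i'$ over this group is at most $x$. That event is determined by the conditioning. Multiplying the bounds for the $O(N/r^2)$ independent blocks concludes the proof. ∎

*Lemma 4:* Let $K\le4$, $\beta\le\beta_1$, $1\le r\le\xi$, and $r=o(n)$. Then
$$\nu_\beta\big(\|\Pi_r(X-s)\|^2<cN\delta^2\big)\le2e^{-cN/r^2}.$$
If $\beta>\beta_c$ and $r=\xi$, the same holds with $\delta$ replaced by $m\operatorname{osc}\mu$.

*Proof:* Some label $k$ satisfies $|\bar\mu-\delta a_k|\ge c\delta$. Choose $cN/r^2$ inner blocks of one group that have true label $k$ throughout.

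By R1, each annulus $Q_{4r}\setminus Q_{3r}$ is blocked with conditional probability at least $c$, whatever happens outside $Q_{5r}$. Hence a fixed fraction of them are blocked, except with probability $e^{-cN/r^2}$.

Given the edges, the corresponding blocks have independent labels. Averaging the block mean of $X$ over the $K$ cyclic shifts of the colors gives $\bar\mu$. So each block mean differs from $\delta a_k$ by at least $c\delta$ with probability at least $1/K$. A binomial bound proves the first claim.

For the second, take $r=\xi$ and the free model on $Q_{3r}$. Let $M$ count the pixels of $B$ connected to the boundary of $Q_{2r}$. R2 gives $EM\ge cm|B|$. Applying R3 in disjoint boxes gives
$$EM^2\le Cm^2\sum_{i,j\in B}\frac\xi{1+\|i-j\|_\infty}\le Cm^2|B|^2.$$
By Paley–Zygmund, R1, and FKG, with probability at least $c$ we have both $M\ge cm|B|$ and an open circuit in $Q_{2r}\setminus Q_r$. One cluster then contains $cm|B|$ pixels of $B$.

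This event is increasing, so the bound persists given any edges outside $Q_{3r}$. We may therefore add it to the blocking event. Giving that cluster the color with the largest mean instead of the smallest changes the block mean by at least $cm\operatorname{osc}\mu$. One of these two colors thus produces a deviation of this order. The binomial argument applies again. ∎

### E. Far From the Critical Point

*Lemma 5:* Fix $\eta,M>0$, and let $\Lambda\le MA$.

a) If $\beta\le1/\beta_1$, or if $\beta\ge\beta_1$ and $\Lambda=o(n\beta)$, then $\{|\langle X,h\rangle|\ge\eta A\}$ is negligible. If also $\Lambda=o(A)$, the whole label space is negligible.

b) If $\beta\to\infty$ and $\Lambda=o(n\beta)$, the event that no color occupies $(1-\eta)N$ pixels is negligible.

c) If $\beta\to\infty$ and $\Lambda=o(A)$, there is a nonrandom permutation $\tau$, depending on $\psi$, such that disagreement of $Z$ with $\tau(z^*)$ on more than $\eta N$ pixels is negligible.

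*Proof:* Take $r=\lfloor\varepsilon/\delta\rfloor$, where $\varepsilon>0$ is small and fixed. There are $D\asymp A/\varepsilon^2$ blocks. The constants $C$ below do not depend on $\varepsilon$.

Under the hypotheses of a) or b), Lemma 2 shows that all but $\varepsilon^2D$ inner blocks are good and of one color, except with prior probability $Ce^{-5\Lambda}$. In (L), take $y=c\varepsilon^2n/r$ and use $\Lambda=o(n\beta)$. In (H), take $y=\varepsilon^2D$.

*Part a).* For inner blocks, set $x_B=|B|^{-1/2}\sum_{i\in B}X_i$, and define $h_B$ likewise. Then $|h_B|\le C\varepsilon$. Grouping the blocks into $5\times5$ arrays and using A2 and $\sum_ih_i=0$, we find that the sum of $h_B$ over each group is $o(A)$.

Replacing $h$ by its averages on inner blocks, and by zero elsewhere, changes it by $o(\sqrt A)$ in norm. Apply Lemma 1b) in the direction of this difference, and also with $\Pi_r$. Outside a negligible set,
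$$\langle X,h\rangle=\sum_Bh_Bx_B+o(A),\qquad\sum_Bx_B^2\le CA/\varepsilon.$$
Put $y_B=\varepsilon^{-1/2}h_Bx_B1\{|x_B|\le c\varepsilon^{-1/2}\}$, with $c$ chosen so that $|y_B|\le1/2$. On the same set,
$$\Big|\sum_Bh_Bx_B-\sqrt\varepsilon\sum_By_B\Big|\le C\sqrt\varepsilon A,\qquad\sum_By_B^2\le CA.$$

Let $H_j\in\mathcal F_j$ be the event that all but $\varepsilon^2D$ inner blocks of group $j$ are good and of one color. For those blocks, the truncated $x_B$ has the same conditional mean up to $o(1)$. Hence $|\sum_BE_\beta[y_B|\mathcal F_j]|\le CA$ on $H_j$, where the sum is over the group. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$E_\beta\Big[\exp\sum_{B\text{ in group }j}(\pm y_B-y_B^2);H_j\Big]\le e^{CA}.$$
Markov's inequality and Lemma 1a) now give $|\langle X,h\rangle|\le C\sqrt\varepsilon A$ outside a negligible set. Choosing $\varepsilon$ small proves the first claim.

If $\Lambda=o(A)$, Lemma 1b) in the direction $h$ gives $\langle X,h\rangle=\|h\|^2+o(A)$ outside a negligible set. For small $\eta$ the two conclusions are incompatible, which proves the second claim.

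*Part b).* Here $m\to1$. By Lemma 2a) and Hoeffding's inequality, the probability that more than $\eta N/2$ pixels of good blocks differ from their block color is at most $Ce^{-c\eta^2D}$. Choosing $\varepsilon$ small proves b).

*Part c).* Now $\Lambda=o(D)$. The preceding Hoeffding bound and Lemma 2b) allow us to discard two events: that a fixed positive fraction of the blocks are bad, and that a fixed positive fraction of the pixels differ from their block color.

Choose disjoint intervals $I_k$ of radius $c\delta$ around the levels $\delta a_k$. For each color $\kappa$, let $\lambda(\kappa)$ be a label $k$ maximizing the $P_\kappa$-probability that the block mean of $X$ lies in $I_k$. Every other interval has probability at most $1/2$.

Call a block with constant true label $k$ *unmatched* if its mean lies outside $I_k$. By Lemma 1b), only $o(D)$ inner blocks are unmatched, outside a negligible set.

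A good block of color $\kappa$ and true label $k\ne\lambda(\kappa)$ is unmatched with conditional probability at least $1/3$, independently within its group. Having $\eta D$ such blocks but only $o(D)$ unmatched blocks therefore has prior probability at most $Ce^{-c\eta D}$.

Thus, outside a negligible set, $\lambda$ maps the block color to the true label on all but an arbitrarily small fraction of the blocks. If $\lambda$ is not onto, A1 makes the whole space negligible. Otherwise, take $\tau=\lambda^{-1}$. ∎

## Appendix III. Proof of Theorem 1

Note that $\xi_n=nA^{-2/3}$ and $\delta\xi_n=A^{-1/6}$. For a permutation $\tau$, let $V_\tau$ count the pixels $i$ that do not lie in a good block of color $\tau(z_i^*)$.

### A. A Parameter With High Likelihood

Let $r_0=\lfloor\xi_n\rfloor$, which tends to infinity. Choose $\beta$ slightly above $\inf\{\beta>\beta_c:\xi(\beta)\le r_0\}$. Then $\xi(\beta)\le r_0$. By continuity of finite-volume probabilities, R1 still holds at scale $r_0$, with its constant halved.

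Choose $\mu$ so that $u_k=\delta a_k$ for all $k$. This parameter belongs to $\Psi$, because $|\mu_k|\le C\delta/m\le C\delta\sqrt{r_0}\to0$. Work in regime (N) with $r=\lceil C_1r_0\ln n\rceil$.

Cover $\partial$ by $Cn/r_0$ boxes $Q_{r_0}$. By FKG, all the surrounding annuli $Q_{2r_0}\setminus Q_{r_0}$ are blocked with probability at least $e^{-CA^{2/3}}$. On this event, each cluster of diameter greater than $4r_0$ has a single true label.

By Lemma 2b), we may also require that at most $y=A^{2/3}$ inner blocks lack an open circuit. This loses at most half of the probability. The remaining inner blocks form at most $1+4y$ connected components. Choose one open circuit for each of these blocks. The circuits lie in at most $1+4y$ clusters, each with a single true label. With probability at least $K^{-1-4y}$, every such cluster receives its true label.

Suppose that a block and one of its neighbors both have open circuits. Since circuits of adjacent blocks meet, the color of the block is that of its chosen open circuit. This color is correct unless the block is near $\partial$. Hence $V_{\rm id}\le C(yr^2+nr)$. Since $\delta r\le1$, we obtain
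$$\nu_\beta(E)\ge e^{-CA^{2/3}}\quad\text{for}\quad E=\{\delta^2V_{\rm id}\le CA^{2/3}\}.$$

Apply Lemma 3 with $\Delta=\delta$ and $\zeta_i(k)=\zeta_i'(k)=\sqrt2(\mu_k-s_i)$. Its smallness condition holds because $\delta^2r^2\ln n\le CA^{-1/3}(\ln n)^3$. We have $b_i=O(n^{-20})$ at pixels not counted by $V_{\rm id}$, and $b_i=O(\delta)$ elsewhere. Therefore
$$E_\beta^{\otimes2}[e^{2R};E\times E]\le\exp\big(CA^{2/3}(\ln n)^4\big).$$
Lemma 1c) shows that, with probability tending to one,
$$G_{\hat\psi}\ge e^{-\Lambda},\qquad\Lambda=CA^{2/3}(\ln n)^4.\tag{4}$$

We keep this level for the rest of the proof and put $\Lambda'=\Lambda(\ln n)^4$. By A3, $\Lambda=o(n)$ and $\Lambda'/A=C\epsilon_n\to0$.

Call a grid point *excluded* if its whole label space is negligible. By (4), the grid points next to $\hat\psi$ satisfy $G_\psi\ge e^{-2\Lambda}$, and with probability tending to one none of them is excluded. We now fix a grid point $\psi$ that is not excluded.

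### B. Location of the Parameter

Lemma 5a) gives $\beta<\beta_1$.

Let $r_1=\lceil C_2n\sqrt\Lambda/A\rceil$. Then $r_1=o(n)$ and $N/r_1^2\gg\Lambda$. By Lemma 1b), outside a negligible set,
$$\|\Pi_{r_1}(X-s)\|^2\le C(\Lambda+A/C_2).$$
If $\xi\ge r_1$ and $C_2$ is large, Lemma 4 makes this event negligible too, so $\psi$ would be excluded. Consequently,
$$\beta>\beta_c,\qquad\xi\le Cn\sqrt\Lambda/A=C\xi_n(\ln n)^2.\tag{5}$$

Repeat the argument with $r=\xi$ and the second part of Lemma 4. This gives $N(m\operatorname{osc}\mu)^2\le C\sqrt{\Lambda N}/\xi$. Together with (5), it yields
$$N\Delta^4\xi^2\le C\Lambda,\qquad\Delta:=\max(\delta,m\operatorname{osc}\mu).$$
Take $r=\lceil C_1\xi\ln n\rceil$. Then $r=o(n)$, and
$$\Delta^2r^2\ln n\le C(\Lambda/A)(\ln n)^3\to0,\qquad N\Delta^4r^2(\ln n)^2\le C\Lambda'.\tag{6}$$
Lemma 3 is therefore available at $\psi$.

### C. Identification of the Phases

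By Lemma 2b), having more than $y=20\Lambda/\ln n$ bad blocks is negligible. A *pattern* specifies the bad blocks and the colors of the good ones. By Lemma 2c), the number of patterns with at most $y$ bad blocks is at most $(N+1)^yK^{1+4y}\le e^{C\Lambda}$.

Fix such a pattern, and let $E$ be the corresponding event. On a good block of color $\kappa$, put $U_i=u_\kappa$, and let $f_i$ be $U_i-s_i$ truncated to $[-\delta,\delta]$. Set $f_i=U_i=0$ elsewhere. Since $\langle f,U-s\rangle\ge\|f\|^2$, Gaussian integration gives
$$E_w\big[G_\psi(E)e^{-\langle f,w\rangle}\big]\le e^{-\|f\|^2/2}E_\beta\big[e^{-\langle f,X-U\rangle};E\big]\le e^{-\|f\|^2/2+C\Lambda'}.$$
The last step is Lemma 3 with $\zeta_i(k)=\mu_k-U_i$ and $\zeta_i'=-f_i$ on the good blocks of the pattern, and zero elsewhere. On $E$, all $b_i$ are $O(n^{-20})$.

We also have $P(\langle f,w\rangle>\|f\|^2/4+x)\le e^{-x/2}$. Markov's inequality and a union bound therefore give
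$$G_\psi(E)\le e^{-\|f\|^2/4+C\Lambda'}$$
for all these patterns at once, with probability at least $1-Ce^{-\Lambda}$. Summing over patterns shows that, for a large constant $C_3$, the complement of
$$E_0=\{\text{at most }y\text{ bad blocks and }\|f\|^2\le C_3\Lambda'\}$$
is negligible. In particular, $E_0$ is nonempty.

On $E_0$, at most $C(yr^2+nr)\le C\Lambda/\delta^2=o(N)$ pixels lie outside good blocks. By A1, each label $k$ therefore has a color $\tau(k)$ such that
$$(u_{\tau(k)}-\delta a_k)^2\le C\Lambda'/N=o(\delta^2).\tag{7}$$
The levels are distinct, so $\tau$ is a permutation determined by $\psi$. Since $m\operatorname{osc}\mu=\operatorname{osc}u$, we also get $\Delta\le C\delta$ and $|\bar\mu|\le C\delta$.

A pixel in a good block of the wrong color contributes at least $c\delta^2$ to $\|f\|^2$. Hence
$$\delta^2V_\tau\le C\Lambda'\quad\text{on }E_0.\tag{8}$$

In particular, two colors each occupy a fixed fraction of the blocks. Lemma 2c) then forces $y\ge cn/r$, that is,
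$$\xi\ge cn/\Lambda=c\,\xi_n(\ln n)^{-4}.$$
This bound and (5) hold at the grid points on both sides of $\hat\beta$. Since $\xi$ is monotone, they hold at $\hat\beta$. By A3 the lower bound tends to infinity, so $\hat\beta\to\beta_c$. This proves i).

### D. Posterior Marginals

Put $t_i(l)=(1-m)/K+m\,1\{l=\tau(z_i^*)\}$. Consider the $K+1$ families of functions
$$\zeta_i^0(k)=\mu_k-s_i,\qquad\zeta_i^l(k)=\frac\delta m\big(1\{k=l\}-t_i(l)\big),\quad1\le l\le K.$$
Each family satisfies the hypotheses of Lemma 3. By Lemma 2a), (7), and (8), each has $\sum_ib_i^2\le C\Lambda'$ on $E_0$.

Let $T_l=\sum_i\zeta_i^l(Z_i)\zeta_i^l(Z_i')$, so that $T_0=R$. Lemma 3, (6), and the Cauchy–Schwarz inequality give
$$E_\beta^{\otimes2}[e^{R+T_l};E_0\times E_0]\le e^{C\Lambda'}.$$
The left side is the noise average of $G_\psi(E_0)^2$ times the mean of $e^{T_l}$ under $\pi_\psi(\cdot|E_0)^{\otimes2}$. By the Markov and Jensen inequalities, with probability at least $1-e^{-\Lambda}$,
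$$G_\psi(E_0)^2\exp\Big(\sum_i\big(E_{\pi_\psi}[\zeta_i^l(Z_i)\mid E_0]\big)^2\Big)\le e^{C\Lambda'}.$$

At the grid points next to $\hat\psi$, we have $G_\psi(E_0)\ge e^{-2\Lambda}/2$ and $\pi_\psi(E_0^c)\le Ce^{-2\Lambda}$. Since $m\ge cn^{-1/2}$, we may remove the conditioning:
$$\sum_i\big(E_{\pi_\psi}\zeta_i^l(Z_i)\big)^2\le C\Lambda'.\tag{9}$$

The case $l=0$ is the restoration bound in ii). The other cases give iii). To pass to $\hat\psi$, apply (9) at two grid points that differ only in $\beta$ and bracket $\hat\beta$. Their posterior marginals differ by $O(n^{-8})$, so their permutations agree. Since $m$ is monotone, the vector $t$ at $\hat\beta$ is a convex combination of their two vectors. Their magnetizations have ratio $1+o(1)$ by (9), so the bound transfers.

Finally, each misclassified pixel contributes at least $m^2/2$ to the sum in iii). This gives the error bound in ii). ∎

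## Appendix IV. Proof of Theorem 2

Write $\tilde F=F-\ln p^*(Y)=\ln G_\psi-\mathrm{KL}(q\|\pi_\psi)$. Suppose that $\tilde F(q,\psi)\ge-\Lambda_0$, where $\Lambda_0\ge(\ln n)^2$. By Markov's inequality, $G_\psi\le e^{\Lambda_0}$ on the whole grid with probability tending to one.

For any event $E$, the log-sum inequality gives
$$\tilde F\le\ln2+q(E)\ln G_\psi(E)+q(E^c)\ln G_\psi.$$
Hence, for each fixed $M\ge1$,
$$\mathrm{KL}(q\|\pi_\psi)\le2\Lambda_0,\qquad q(E)\le1/M\ \text{ if }E\text{ is negligible at level }M\Lambda_0.\tag{10}$$

Two choices of $\Lambda_0$ are available.

- Take $q$ concentrated at $z^*$, $\mu_k=\delta a_k$, and $\beta=3\ln n$. The image has $O(n)$ disagreeing edges. A spanning-tree bound gives $\nu_\beta(z^*)\ge e^{-C\beta n}/[K(1+Ke^{-\beta})^N]$. Every maximizer therefore satisfies $\tilde F\ge-Cn\ln n$.
- With probability tending to one, $\ln p_Y(Y;0,0)-\ln p^*(Y)=\ln e(-s)\ge-CA$. Every pair covered by ii) therefore satisfies $\tilde F\ge-CA$. This includes the maximizers, because $\pi_{(0,0)}\in\mathcal Q$.

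### A. The Price of Factorization

Choose $cn^{1+\alpha}$ edges joining different cells, pairwise disjoint and nonadjacent. With probability tending to one, a fixed fraction of them have $|Y|\le1$ at both endpoints. Condition on all labels outside the chosen edges.

Under $\pi_\psi$, these edges are conditionally independent. For an edge with $|Y|\le1$ at both ends, its conditional law $p$ has all entries at least $ce^{-7\beta}$. Therefore
$$p_{11}p_{22}-p_{12}p_{21}=p_{12}p_{21}(e^{2\beta}-1)\ge c\beta e^{-14\beta}.$$
Under $q$, the two endpoints are conditionally independent, so the corresponding determinant vanishes. Pinsker's inequality and the chain rule give
$$\mathrm{KL}(q\|\pi_\psi)\ge cn^{1+\alpha}\beta^2e^{-28\beta}.$$
For all pairs under consideration we may take $\Lambda_0\le Cn\ln n$. Then (10) proves i), for the maximizers and also for the pairs covered by ii).

### B. Below the Threshold

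Here $A=o(n\ln n)$, and we take $\Lambda_0=CA$. By i), Lemma 5a) applies at every level $M\Lambda_0$. Hence $q(|\langle X,h\rangle|\ge\eta A)\le1/M$ for all fixed $\eta$ and $M$.

To pass to expectations, put $t=\langle X-s,h\rangle/\|h\|$ and $w_0=\langle w,h\rangle/\|h\|$. Let $x^\perp$ be the component of $X-s$ orthogonal to $h$. The Gibbs variational inequality and the bound $tw_0-t^2/4\le w_0^2$ give
$$\tilde F+\tfrac14E_qt^2\le\ln E_\beta\big[e(X-s)e^{t^2/4}\big]\le w_0^2+\ln E_\beta\,e(x^\perp).$$
The noise average of $E_\beta\,e(x^\perp)$ is one. So the right side is at most $2A$ on the whole grid, with probability tending to one. It follows that $E_q\langle X,h\rangle^2\le CA^2$, and then
$$|\langle\hat x(q),h\rangle|\le(\eta+C/\sqrt M)A.$$
Since $\eta$ and $M$ are arbitrary, $\langle\hat x(q),h\rangle=o(A)$. The restoration bound follows from the Cauchy–Schwarz inequality and $\langle s,h\rangle=\|h\|^2$.

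Now let $q$ be a mean-field distribution solving (2). There are two cases.

*Case $\beta\ge c\ln n$.* By Lemma 5b) and (10), some color occupies $(1-\eta)N$ pixels with $q$-probability at least $1/(2K)$. Its frequency has variance at most $1/N$ under $q$, so its mean frequency is at least $1-2\eta$. The segmentation assigns this color to all but $4\eta N$ pixels. This gives the stated error bound.

*Case $\beta\le n^{-c}$.* For two labels $k$ and $l$, put
$$d_i=\ln\frac{q_i(k)}{q_i(l)},\qquad d_i^0=(\mu_k-\mu_l)\Big(Y_i-\frac{\mu_k+\mu_l}2\Big).$$
Since $|q_j(k)-q_j(l)|\le|d_j|$, equation (2) gives $\|d-d^0\|\le4\beta\|d\|$. Therefore
$$\|d-d^0\|\le C\beta|\mu_k-\mu_l|\sqrt N.$$

If $\mu_k=\mu_l$, both vectors vanish. Otherwise, their signs agree except at $O(\beta N)$ pixels and at pixels where $Y_i$ is within $\sqrt\beta$ of $(\mu_k+\mu_l)/2$.

Since $\delta\to0$, the empirical distribution function of $Y$ in each true class converges uniformly in probability to the standard Gaussian one. Thus, up to $o(N)$ pixels, the segmentation assigns each $Y_i$ to the nearest $\mu_k$. For the same reason, the label frequencies of this rule are asymptotically equal in all true classes. Its proportion of correct labels is then at most the largest class proportion plus $o(1)$. This proves ii).

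### C. Above the Threshold

Take $\Lambda_0=Cn\ln n$, which is now $o(A)$. If $\beta\le n^{-c}$, Lemma 5a) makes the whole label space negligible at level $2\Lambda_0$. This contradicts (10), so $\beta\ge c\ln n$.

Lemma 5c) and (10) then give a permutation $\tau$ with
$$\frac1N\sum_iq\big(Z_i\ne\tau(z_i^*)\big)\le\eta+\frac1M.$$
Each misclassified pixel contributes at least $1/2$ to the sum. Hence $\mathrm{err}(q)\le2(\eta+1/M)$ for arbitrary fixed $\eta$ and $M$, which proves iii). ∎
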